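# Total Number of Newton Iterations in Implicit Time-Stepping for Nondegenerate and Z-Matrix Differential Linear Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xiang proved that a generalized Newton method converges superlinearly at each step of the implicit time-stepping scheme for a differential linear complementarity system if $3h\kappa<1$, where $h$ is the step size and $\kappa$ is a Lipschitz constant. We bound the number of iterations over the whole interval $[0,T]$. We keep their step size condition and use a continuous solution function for a nondegenerate matrix, or the least-element solution for a Z-matrix, on a convex domain that the iteration does not leave. Each time step starts from the index set of the previous solution. For piecewise analytic inputs, all $T/h$ time steps are solved exactly in $T/h+O(1)$ iterations, without strict complementarity or transversality. With $m$ states, $n$ complementarity constraints and polynomial inputs of degree $d$, the excess over $T/h$ is at most $2^{26n^2}(1+m\kappa T)(m+d)^n$, and the exponent of $m$ is optimal. If the inputs have Lipschitz derivatives of order $r-1$ and the residual tolerance is $h\varepsilon$, the excess is $O(1+\varepsilon^{-1/r})$ uniformly in $h$. This exponent is also optimal.

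**Keywords:** differential linear complementarity system, time-stepping, generalized Newton method, finite termination, Z-matrix, Rolle theorem.

**AMS Subject Classifications:** 90C33, 65L20, 49M15

## 1 Introduction

Let $A\in R^{m\times m}$, $B\in R^{m\times n}$, $N\in R^{n\times m}$ and $M\in R^{n\times n}$, and let $f:[0,T]\to R^m$ and $g:[0,T]\to R^n$ be Lipschitz continuous. These data define the differential linear complementarity system (DLCS)

$$
\begin{aligned}
&\dot x(t)=Ax(t)+By(t)+f(t),\\
&0\le y(t)\perp Nx(t)+g(t)+My(t)\ge0,\\
&x(0)=x^0,\qquad t\in[0,T].
\end{aligned}\tag{1.1}
$$

We write $\mathrm{SOL}(q,M)$ for the solution set of the linear complementarity problem LCP$(q,M)$, namely $0\le y\perp q+My\ge0$. See [3] for the LCP, and [7, 12] for the DLCS, its applications and its discretization.

Choose a solution function $y(q)\in\mathrm{SOL}(q,M)$. Put $h=T/N_h$, $t_i=ih$, $f^i=f(t_i)$ and $g^i=g(t_i)$. The implicit time-stepping scheme is

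$$
x^{i+1}=x^i+h\,[Ax^{i+1}+By(q^{i+1})+f^{i+1}],\qquad q^i=Nx^i+g^i. \tag{1.2}
$$

Thus $x^{i+1}$ is a zero of

$$
F(u)=u-x^i-h\,[Au+By(q(u))+f^{i+1}],\qquad q(u)=Nu+g^{i+1}.
$$

Let $J_q=\{j: y_j(q)>0\}$. For an index set $J$ with $M_{J,J}$ nonsingular, define matrices $Y_J$ and $V_J$ by

$$
(Y_Jq)_J=-M_{J,J}^{-1}q_J,\qquad (Y_Jq)_{J^c}=0,\qquad V_J=I-h(A+BY_JN),
$$

with $Y_\emptyset=0$. The generalized Newton method of Chen and Xiang [2] is $u^{k+1}=u^k-V_{J_k}^{-1}F(u^k)$ with $J_k=J_{q(u^k)}$. Since $y(q)=Y_{J_q}q$, it can be written as

$$
V_{J_k}u^{k+1}=x^i+h\,(f^{i+1}+BY_{J_k}g^{i+1}),\qquad J_{k+1}=J_{q(u^{k+1})}. \tag{1.3}
$$

They start from $u^0=x^i$, that is, from $J_0=J_{Nx^i+g^{i+1}}$. Their convergence theorem [2, Theorem 3.2] gives superlinear convergence for nondegenerate matrices and Z-matrices when $3h\kappa<1$. Here $\kappa=\|A\|+L\|B\|\|N\|$, and $L$ is a bound for the norms $\|Y_J\|$.

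More is known about a single system of this kind. Fischer and Kanzow [5] showed that a Newton method for the LCP is exact in one step near a regular solution. Sun and Yang [16] gave a globally convergent, finitely terminating Newton method for discrete-time Z-matrix systems under suitable conditions. For absolute value equations, finite termination under the norm bound $1/3$, and iteration bounds linear in the dimension for certain matrix classes, appear in [6, 13]. Wu, Zhou and Chen [18] proved superlinear convergence, robust in $h$, for a Gauss–Seidel iteration over a time window.

We study the total number of iterations over all $N_h$ time steps, using the *inherited start*

$$
J_0=J_{q^i}. \tag{1.4}
$$

This set is available from the preceding step, and it agrees with the start of [2] when $g$ is constant. The first iterate is exact whenever $J_{q^{i+1}}=J_{q^i}$, so we have to count the changes of this set.

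In continuous time, finiteness of the number of switchings was established in [1, 15]. Sussmann [17] and Shen [14] obtained uniform bounds, the latter for Lipschitz piecewise affine systems under uniformity conditions on the parameters and the polyhedral subdivisions. These bounds do not pass to (1.2) by convergence of the scheme. If the exact trajectory lies on a switching surface during a time interval, the discretization error decides the discrete index sets there. We therefore work directly with the difference equation. We are not aware of an earlier bound of the form $N_h+O(1)$ that allows such degeneracy.

In Section 2, we extend the solution function to $R^n$ and cover its regions of linearity by cones whose error bound constants depend only on $n$.

In Section 3, we prove a discrete Rolle inequality and use it to bound the number of times that $q^i$ changes region. The inputs enter only through an oscillation index $\nu$. This index is at most $d$ for polynomials of degree $d$, and is bounded independently of $h$ for piecewise analytic inputs.

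In Section 4, we assume $3h\kappa<1$, Assumption 2.1 on the solution function, and the domain condition (4.1), which is automatic for P-matrices. We show that (1.3) terminates at every time step and give an explicit iteration bound. Our main result, Theorem 4.2, is that with the start (1.4) the total number of iterations is at most

$$
N_h+2^{26n^2}(1+m\kappa T)(m+\nu)^n. \tag{1.5}
$$

The second term is independent of $x^0$ and depends on the entries of $A,B,N,M$ only through $\kappa$. For inputs that are merely smooth, the excess over $N_h$ can be unbounded as $h\to0$. For these inputs, Theorem 4.3 gives a bound on the excess that is independent of $h$ when the iteration is stopped at the residual $h\varepsilon$.

In Section 5, we show that the exponents of $m$ in (1.5) and of $\varepsilon$ in Theorem 4.3 are optimal. We also show that, for nonconstant $g$, the start of [2] can require $2N_h$ iterations.

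We use $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $|\cdot|$ and $\operatorname{dist}$ for the Euclidean norm and distance. We set $\operatorname{sgn}0=0$ and $s_+=\max(s,0)$. An *interval of indices* is a set of consecutive integers. One *iteration* is one solution of the linear system in (1.3).

## 2 Piecewise linear structure of the solution function

### 2.1 Extension to the whole space

**Assumption 2.1** *The set $\Omega\subseteq R^n$ is nonempty and convex, $y:\Omega\to R^n$ is continuous, and $y(q)\in\mathrm{SOL}(q,M)$ for $q\in\Omega$. The matrix $M_{J,J}$ is nonsingular for every nonempty $J$ in $\mathcal J=\{J_q:q\in\Omega\}$.*

This covers both matrix classes of [2].

- If $M$ is nondegenerate, that is, all its principal minors are nonzero, then any continuous solution function on a convex set qualifies. For a P-matrix we can take $\Omega=R^n$ [3].
- If $M$ is a Z-matrix, take the least-element solution on the convex cone $\Omega$ of all $q$ for which LCP$(q,M)$ is feasible. Nonsingularity and continuity are given by [2, Theorems 2.2(i) and 2.3].

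Under Assumption 2.1 we put $L=\max_{J\in\mathcal J}\|Y_J\|$ and fix a number

$$
\kappa>0,\qquad \kappa\ge\|A\|+L\|B\|\|N\|. \tag{2.1}
$$

Let $\mathcal H=-\mathcal H$ be a finite set of linear functionals on $R^n$. The *cell* of $q$ is the closed cone

$$
P(q)=\{v:\ \ell(v)\ge0\text{ for all }\ell\in\mathcal H\text{ with }\ell(q)\ge0\}.
$$

Two points have the same cell exactly when each $\ell\in\mathcal H$ has the same sign at both. Also, $v\in P(q)$ implies $P(v)\subseteq P(q)$.

We call a map from $R^n$ to $R^n$ *$(\mathcal H,L)$-linear* if it agrees on each cell with a linear map of norm at most $L$. Such a map has Lipschitz constant $L$, because every segment is a finite union of closed subsegments, each contained in a cell.

The next lemma uses the max-min representation of piecewise linear functions; see Ovchinnikov [11].

**Lemma 2.1** *Under Assumption 2.1, let $\mathcal H$ consist of the at most $n4^n$ functionals*

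$$
q\mapsto((Y_J-Y_{J'})q)_j,\qquad J,J'\in\mathcal J,\quad 1\le j\le n.
$$

*Then $y$ extends to an $(\mathcal H,L)$-linear map on $R^n$. On each cell, each component $y_j$ equals $(Y_J\,\cdot)_j$ for some $J\in\mathcal J$. If $q,q'\in\Omega$ have the same cell, then $J_q=J_{q'}$.*

**Proof:** Fix $j$ and write $\lambda_J(q)=(Y_Jq)_j$. We claim that for $v,q\in\Omega$ there is $J\in\mathcal J$ with

$$
\lambda_J(v)\le y_j(v),\qquad \lambda_J(q)\ge y_j(q). \tag{2.2}
$$

The continuous function $s\mapsto y_j(v+s(q-v))$ on $[0,1]$ agrees at each point with one of finitely many affine functions, so it is piecewise affine. Subtract its chord to obtain $\psi$ with $\psi(0)=\psi(1)=0$. If the first piece of $\psi$ has nonnegative slope, choose that piece. Otherwise choose the piece immediately to the left of the first positive zero of $\psi$. In both cases the chosen affine function has nonnegative slope and a zero in $[0,1]$. This proves (2.2).

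It follows that, for $q\in\Omega$,

$$
y_j(q)=\min_{v\in\Omega}\ \max\{\lambda_J(q):\ J\in\mathcal J,\ \lambda_J(v)\le y_j(v)\}, \tag{2.3}
$$

with the minimum attained at $v=q$. Only finitely many subsets of $\mathcal J$ occur in (2.3). We use this formula to define $y_j$ on $R^n$.

Every weak inequality between two of the $\lambda_J$ that holds at $q$ holds on $P(q)$. Hence, by (2.3), $y_j(q)=\lambda_J(q)$ implies $y_j=\lambda_J$ on $P(q)$. So on $P(q)$ the map $y$ is given by a matrix whose rows are rows of matrices $Y_J$. Its maximum norm is at most $L$.

Finally, if $q\in\Omega$, then $y(v)=Y_{J_q}v$ on $P(q)$. Thus $J_{q'}\subseteq J_q$ for $q'\in P(q)\cap\Omega$, and the last assertion follows by symmetry. ∎

From now on $y$ also denotes this extension. Outside $\Omega$ it need not solve the LCP, and there it is used only in proofs.

### 2.2 Cones with a uniform error bound

The faces of a cell can be almost parallel. To obtain bounds that do not depend on their angles, we subdivide the cells. The construction is a vertical decomposition in well-chosen directions, an idea familiar from Lipschitz cell decompositions [10].

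Let $G_1,\dots,G_s$, $0\le s\le n$, be *groups*, each consisting of one or two linear functionals of Euclidean norm one. A point *satisfies* a group if all functionals in the group are nonnegative at that point. Put

$$
\Delta_j(q)=\begin{cases}0,&\text{if $q$ satisfies }G_j,\\ \min_{\ell\in G_j}|\ell(q)|,&\text{otherwise,}\end{cases}
\qquad \Delta(q)=\max_j\Delta_j(q),
$$

with $\Delta=0$ if $s=0$. We call the cone $Q$ of points satisfying all the groups a *prism with constant $K$* if

$$
\operatorname{dist}(q,Q)\le K\Delta(q)\qquad\text{for all }q. \tag{2.4}
$$

**Lemma 2.2** *A cone in $R^n$ defined by at most $p$ homogeneous weak linear inequalities, $p\ge1$, is a union of at most $p^{2n}$ prisms with constant $(5pn)^n$.*

**Proof:** We show by induction on $k\le n$ that, in a Euclidean space of dimension $k$, it suffices to take $p^{2k}$ prisms with at most $k$ groups and constant $(5pn)^k$. Delete the zero functionals and normalize the others, so that the cone is $P=\{q:\ell_\alpha(q)\ge0\text{ for all }\alpha\}$ with $|\ell_\alpha|=1$. If none is left, as happens for $k=0$, then $P$ is a prism with no groups.

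Otherwise, let $\xi$ be uniformly distributed on $[-1,1]^k$ in orthonormal coordinates. Each $\ell_\alpha$ has a coefficient of modulus at least $k^{-1/2}$. Hence $|\ell_\alpha(\xi)|<1/(2p\sqrt k)$ has probability at most $1/(2p)$. Some $\xi$ avoids all these events, and the unit vector $v=\xi/|\xi|$ satisfies $|\ell_\alpha(v)|\ge1/(2pn)$ for all $\alpha$.

Write $q=q'+tv$ with $q'\perp v$. Then

$$
\ell_\alpha(q)=\ell_\alpha(v)\,(t-a_\alpha(q')),
$$

where $a_\alpha$ is linear and $|a_\alpha|\le2pn$. Each inequality is therefore a lower or an upper bound on $t$.

Choose a lower bound $\alpha$ and an upper bound $\beta$. Let $P'\subseteq v^\perp$ be the cone on which $a_\alpha$ is a largest lower bound, $a_\beta$ is a smallest upper bound, and $a_\alpha\le a_\beta$. If one kind of bound is absent, omit its index and all conditions involving it. There are at most $p^2$ choices, and each $P'$ is defined by at most $p$ inequalities.

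By induction, write $P'$ as a union of prisms $Q'$. Regard their functionals as functions of $q$, and add the group $\{\ell_\alpha,\ell_\beta\}$. The resulting cones

$$
Q=\{q'+tv:\ q'\in Q',\ a_\alpha(q')\le t\le a_\beta(q')\}
$$

have union $P$.

To verify (2.4), let $\bar q$ be the point of $Q'$ nearest to $q'$. Then $D=|q'-\bar q|\le(5pn)^{k-1}\Delta(q)$. The fiber of $Q$ over $\bar q$ is the nonempty interval $[a_\alpha(\bar q),a_\beta(\bar q)]$, or a half-line. If $q$ satisfies the new group, then $t$ is within $2pnD$ of the fiber. If not, some functional of the new group has modulus at most $\Delta(q)$ at $q$, and $t$ is within $2pn(\Delta(q)+D)$ of the corresponding endpoint. In both cases

$$
\operatorname{dist}(q,Q)\le D+2pn(\Delta(q)+D)\le(5pn)^k\Delta(q). \qquad ∎
$$

## 3 Changes of cell in the time-stepping scheme

### 3.1 Rotation of a sequence

For vectors $u,v$ of the same dimension, define

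$$
d(u,v)=\tfrac12\,\mathbb E\,\big|\operatorname{sgn}(\xi^Tu)-\operatorname{sgn}(\xi^Tv)\big|,
$$

where $\xi$ is a standard Gaussian vector. If both vectors are nonzero, $d(u,v)$ is their angle divided by $\pi$. It equals $1/2$ if exactly one is zero, and $0$ if both are zero. The function $d$ is at most one and satisfies the triangle inequality. Since $\operatorname{sgn}(s+t)$ always lies between $\operatorname{sgn}s$ and $\operatorname{sgn}t$, we also have

$$
d(u,u+v)+d(u+v,v)=d(u,v). \tag{3.1}
$$

The *rotation* of a sequence $z=(z_a,\dots,z_b)$ is

$$
S(z)=\sum_{i=a+1}^b d(z_{i-1},z_i).
$$

For a scalar sequence it counts sign changes, with weight $1/2$ for a move to or from zero. In general $S(z)=\mathbb E\,S(\xi^Tz)$. Adding zero coordinates, or multiplying the sequence by a nonzero constant, does not change $S$.

The *oscillation index* $\nu=\nu(f,g,h)$ is the largest rotation of a scalar sequence of the form

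$$
s_i=\sum_{l=0}^m\big(a_l^Tf^{i-l}+b_l^Tg^{i-l}\big),\qquad m\le i\le N_h, \tag{3.2}
$$

over all $a_l\in R^m$ and $b_l\in R^n$. We put $\nu=0$ if $N_h\le m$.

We call a function *piecewise analytic* if $[0,T]$ is a finite union of closed intervals, on each of which it agrees with a function real analytic in a neighborhood of that interval.

**Lemma 3.1** *If $f$ and $g$ are polynomials of degree at most $d$, then $\nu\le d$. If they are piecewise analytic, then $\sup_h\nu(f,g,h)<\infty$.*

**Proof:** The sequence (3.2) consists of values of the function

$$
s(t)=\sum_{l=0}^m\big(a_l^Tf(t-lh)+b_l^Tg(t-lh)\big),\qquad mh\le t\le T.
$$

In the first case $s$ vanishes identically or has at most $d$ zeros. Each zero contributes at most one to the total variation of $\frac12\operatorname{sgn}s$.

In the second case $s$, as a function of $(t,h,a_0,\dots,b_m)$, is definable in the o-minimal structure $R_{\rm an}$ of restricted analytic functions. The fibers of a set definable in an o-minimal structure have a uniformly bounded number of connected components [4]. So $[mh,T]$ splits into intervals of constant sign of $s$, whose number is bounded independently of $h$ and the coefficients. ∎

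Khovanskii and Yakovenko [9] bounded the spherical length of a curve in terms of the spherical length of its velocity. We need the following discrete, perturbed form of their inequality, in which zero vectors are allowed.

**Lemma 3.2** *Let $0\le\delta<1$. Suppose that $z_{i-1}=z_i+e_i+v_i$ and $|e_i|\le\delta|z_i|$ for $a<i\le b$. Then*

$$
S(z_a,\dots,z_b)\le S(v_{a+1},\dots,v_b)+1+\delta(b-a).
$$

**Proof:** Put $w_i=z_i+e_i$. Then $d(z_i,w_i)\le\pi^{-1}\arcsin\delta\le\delta/2$, also when $z_i=0$. By (3.1), $d(w_i,z_{i-1})=d(w_i,v_i)-d(z_{i-1},v_i)$. The triangle inequality now gives

$$
d(z_i,z_{i-1})\le\delta+d(z_i,v_i)-d(z_{i-1},v_i).
$$

Sum over $i$, and use $d(z_b,v_b)\le1$ and $d(z_i,v_i)-d(z_i,v_{i+1})\le d(v_i,v_{i+1})$. ∎

### 3.2 Counting the changes

In this subsection $y$ is any $(\mathcal H,L)$-linear map, $\kappa$ satisfies (2.1), and $x^0,\dots,x^{N_h}$ satisfy (1.2). We first show that a linear output has bounded rotation if it controls the nonlinear part of $y$.

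**Lemma 3.3** *Let $C$ have at most $n$ rows, each of Euclidean norm one. Let $\|Y\|\le L$, $K\ge1$ and $\delta=4h\kappa(m+nK)$. Suppose that $m\le a\le b\le N_h$, that $\delta(b-a)<1$, and that*

$$
\|y(q^i)-Yq^i\|\le2LK\,|Cq^i|,\qquad a\le i\le b. \tag{3.3}
$$

*Then $S(Cq^a,\dots,Cq^b)\le2m+\nu$.*

**Proof:** We may assume $a<b$, so that $\delta<1$. Put

$$
\mu=2m\kappa,\qquad E=\mu^{-1}(A+BYN),\qquad \rho^i=y(q^i)-Yq^i,\qquad \bar f^i=f^i+BYg^i.
$$

Then $\|E\|\le1/(2m)$, and (1.2) reads

$$
x^{i-1}=x^i-h\mu Ex^i-h\bar f^i-hB\rho^i.
$$

Define $\phi^j_i$ for $0\le j\le m$ and $i\ge j$ by

$$
\phi^0_i=Cg^i,\qquad h\mu\,\phi^{j+1}_i=\phi^j_i-\phi^j_{i-1}+hCNE^j\bar f^i,
$$

and let $z^j_i=CNE^jx^i+\phi^j_i$. Then $z^0_i=Cq^i$. For $j<m$ and $a<i\le b$, substitution gives

$$
z^j_{i-1}=z^j_i-h\mu z^{j+1}_i-he^j_i,\qquad e^j_i=CNE^jB\rho^i. \tag{3.4}
$$

Since $|Cv|\le n\|v\|$ for all $v$, (2.1) and (3.3) yield

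$$
\sum_{j=0}^{m-1}|e^j_i|\le\sum_{j=0}^{m-1}2^{1-j}nK\kappa\,|z^0_i|\le4nK\kappa\,|z^0_i|. \tag{3.5}
$$

Let $\sum_{j=0}^mc_jt^j$, with $c_m=1$, be the characteristic polynomial of $E$. Its roots have modulus at most $1/(2m)$, so

$$
\sum_{j<m}|c_j|\le\Big(1+\frac1{2m}\Big)^m-1<1.
$$

By the Cayley–Hamilton theorem,

$$
z^m_i=\phi_i-\sum_{j<m}c_jz^j_i,\qquad\text{where }\ \phi_i=\sum_{j=0}^mc_j\phi^j_i.
$$

Every sequence $\xi^T\phi_i$ has the form (3.2). Hence $S(\phi)\le\nu$.

Put $Z^j_i=(z^0_i,\dots,z^j_i)$. By (3.4), $Z^{m-1}_{i-1}=Z^{m-1}_i+e_i+v_i$, where

$$
v_i=(0,\dots,0,-h\mu\phi_i),\qquad
e_i=-h\mu\Big(z^1_i,\dots,z^{m-1}_i,-\sum_{j<m}c_jz^j_i\Big)-h(e^0_i,\dots,e^{m-1}_i).
$$

By (3.5), $|e_i|\le(2h\mu+4hnK\kappa)|Z^{m-1}_i|=\delta|Z^{m-1}_i|$. Lemma 3.2 gives $S(Z^{m-1})\le\nu+2$.

For $j\le m-2$, we add a zero block in front and write (3.4) as

$$
(0,Z^j_{i-1})=(0,Z^j_i)+h(\mu z^0_i,-e^0_i,\dots,-e^j_i)-h\mu Z^{j+1}_i.
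$$

The middle term on the right has norm at most $\delta|Z^j_i|$. Lemma 3.2 gives $S(Z^j)\le S(Z^{j+1})+2$. Therefore $S(Z^0)\le\nu+2m$. ∎

**Theorem 3.1** *Let $y$ be $(\mathcal H,L)$-linear, where $\mathcal H$ has at most $8^n$ elements, and let $\kappa$ satisfy (2.1). For every solution of (1.2), the number of indices $i$ with $P(q^i)\ne P(q^{i+1})$ is at most*

$$
2^{25n^2}(1+m\kappa T)(m+\nu)^n.
$$

**Proof:** We first count the prisms. A family of $p$ linear functionals on $R^n$ has at most $(2p+1)^n$ sign patterns. Indeed, a new nonzero functional splits only those sign classes that meet its kernel, each into at most three classes. The bound follows by induction from

$$
(2p-1)^n+2(2p-1)^{n-1}\le(2p+1)^n.
$$

Take $p=8^n$ and apply Lemma 2.2 to every cell. This gives at most $2^{9n^2+2n}$ prisms, all with constant $K=2^{4n^2+2n}\ge(5pn)^n$.

If $P(q^i)\ne P(q^{i+1})$, one of the two points lies outside the cell of the other. Thus some prism contains exactly one of them. It remains to count, for a fixed prism $Q$, the changes of the truth value of "$q^i\in Q$".

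On $Q$ we have $y(q)=Yq$ for a matrix with $\|Y\|\le L$. Lipschitz continuity and (2.4) give

$$
\|y(q)-Yq\|\le2LK\Delta(q),\qquad q\in R^n. \tag{3.6}
$$

Let $\delta=4h\kappa(m+nK)$. Split $\{m,\dots,N_h\}$ into blocks of $\lceil1/\delta\rceil$ consecutive indices, the last possibly shorter. Each block $\{a,\dots,b\}$ satisfies $\delta(b-a)<1$, and the number of blocks is at most

$$
1+\delta N_h\le8nK(1+m\kappa T)\le2^{4n^2+3n+2}(1+m\kappa T). \tag{3.7}
$$

*Claim.* Let $\mathcal I$ be an interval of indices within a block. Suppose that $k$ groups of $Q$ are designated as *open*, and that every other group is satisfied by $q^i$ for all $i\in\mathcal I$. Then $\mathcal I$ splits into at most $\prod_{l=1}^k2^{2l+2}(m+\nu)$ intervals, on each of which the truth value of "$q^i\in Q$" is constant.

The claim is clear for $k=0$. Let $k\ge1$. Choosing one functional from each open group gives a matrix $C$ with $k$ rows. There are at most $2^k$ such matrices. For each of them, the definition of $\Delta$ gives $\Delta(q^i)\le|Cq^i|$ on $\mathcal I$. By (3.6) and Lemma 3.3, each sequence $(Cq^i)_{i\in\mathcal I}$ has rotation at most $2m+\nu$.

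Cut $\mathcal I$, from left to right, into maximal intervals on which the sum of the rotations of all these sequences is less than $1/(\pi\sqrt k)$. Each interval but the last, together with the step following it, uses at least that amount of rotation. The number of intervals is therefore at most

$$
1+\pi\sqrt k\,2^k(2m+\nu)\le2^{2k+2}(m+\nu).
$$

Let $\mathcal I'$ be one of them, and fix $C$. Since $1/(\pi\sqrt k)<1/2$, the vectors $Cq^i$, $i\in\mathcal I'$, are all zero or all nonzero. In the second case they all make an angle less than $1/\sqrt k$ with the first one. The first one makes an angle at least $\arcsin(1/\sqrt k)$ with the hyperplane on which its coordinate of largest modulus vanishes. So in both cases some row of $C$ has constant sign along $(q^i)_{i\in\mathcal I'}$.

It follows that, in some open group, *every* functional has constant sign on $\mathcal I'$. Otherwise we could choose a functional of nonconstant sign from each open group, and the resulting matrix $C$ would have no row of constant sign. If one of the constant signs in this group is negative, then $q^i\notin Q$ throughout $\mathcal I'$. If none is, the group is satisfied throughout $\mathcal I'$, and the induction hypothesis applies with $k-1$ open groups. This proves the claim.

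With all groups open, the claim splits each block into at most $2^{n^2+3n}(m+\nu)^n$ intervals. Multiply by (3.7) and by the number of prisms, and add $m$ for the initial steps. The total is at most

$$
2^{14n^2+8n+3}(1+m\kappa T)(m+\nu)^n,
$$

and $14n^2+8n+3\le25n^2$. ∎

## 4 Iteration counts for the generalized Newton method

We return to Assumption 2.1 and let $3h\kappa<1$. Put

$$
\eta=\frac{2h\kappa}{1-h\kappa}<1,\qquad \chi=1+L\|M\|,
$$

$$
\beta_i=h\big(\|Ax^i+By(q^i)+f^{i+1}\|+L\|B\|\|g^{i+1}-g^i\|\big),\qquad \gamma_i=\frac{\beta_i}{1-3h\kappa}.
$$

The domain condition at step $i$ is

$$
q^i\in\Omega,\qquad\text{and}\qquad q(u)\in\Omega\ \text{ whenever }\ \|u-x^i\|\le\gamma_i. \tag{4.1}
$$

The radius is the one used in the proof of [2, Theorem 3.2], with an added term for the change in $g$. The condition serves only to keep the method inside the domain of the solution function.

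Condition (4.1) is automatic if $\Omega=R^n$. It also holds at every step of (1.2), for small $h$, if the solution of $\dot x=Ax+By(Nx+g)+f$, $x(0)=x^0$, keeps $Nx(t)+g(t)$ in the interior of $\Omega$ on $[0,T]$. This is because the scheme with the extended map $y$ converges uniformly and $\gamma_i=O(h)$.

We begin with a single time step. The logarithmic bound below adapts the index elimination argument used for policy iteration by Ye [19] and by Hansen, Miltersen and Zwick [8].

**Theorem 4.1** *Suppose that Assumption 2.1, $3h\kappa<1$ and (4.1) hold. Then $F$ has a unique zero $u^*$, and $q(u^*)\in\Omega$. With either $J_0=J_{q(x^i)}$ or $J_0=J_{q^i}$, the method (1.3) is well defined and reaches $u^*$ in at most*

$$
\min\Big\{2^n,\ \ n+1+n\Big\lfloor\frac{\ln\chi}{\ln(1/\eta)}\Big\rfloor\Big\}
$$

*iterations. In particular, $n+1$ iterations suffice if $(3+2L\|M\|)h\kappa<1$.*

**Proof:** With the extended $y$, the map $u\mapsto u-F(u)$ is a contraction on $R^m$ with constant $h\kappa$. Since $\|F(x^i)\|\le\beta_i$, its unique fixed point satisfies $\|u^*-x^i\|\le\beta_i/(1-h\kappa)\le\gamma_i$. Hence $q(u^*)\in\Omega$.

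For $J=J_v$ with $v\in\Omega$, we have

$$
\|V_J^{-1}\|\le\frac1{1-h\kappa},\qquad \|y(q)-Y_Jq\|\le2L\|q-v\|\quad(q\in R^n). \tag{4.2}
$$

From (1.3),

$$
V_{J_k}(u^{k+1}-x^i)=h\,[Ax^i+BY_{J_k}q(x^i)+f^{i+1}].
$$

For $k=0$ the right-hand side has norm at most $\beta_i$, with either start. If $k\ge1$ and $\|u^k-x^i\|\le\gamma_i$, then by (4.2) its norm is at most $\beta_i+2h\kappa\gamma_i=(1-h\kappa)\gamma_i$. So all iterates lie in the ball in (4.1), and the method is well defined.

Put $q^*=q(u^*)$, $y^*=y(q^*)$, $w^*=q^*+My^*$ and $e_k=\|u^k-u^*\|$. Combining $F(u^*)=0$ with (1.3) gives

$$
V_{J_k}(u^{k+1}-u^*)=hBv^k,\qquad v^k=Y_{J_k}q^*-y^*. \tag{4.3}
$$

By (4.2), $e_{k+1}\le\eta e_k$ for $k\ge1$. There are $k<l\le2^n$ with $J_k=J_l$. Then $u^{k+1}=u^{l+1}$, which forces $e_{k+1}=0$. This proves the bound $2^n$.

For the other bound we may assume $L>0$, since otherwise $v^0=0$. Define

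$$
W_k=\{j\notin J_k:y^*_j>0\}\cup\{j\in J_k:w^*_j>0\},\qquad
\alpha_k=\max_{j\in W_k}\Big(y^*_j+\frac L\chi w^*_j\Big),
$$

with $\alpha_k=0$ if $W_k$ is empty. The maps $y(q)$ and $q+My(q)$ have Lipschitz constants $L$ and $\chi$. Complementarity at $q(u^k)$ and at $q^*$ therefore gives

$$
\alpha_k\le L\|N\|e_k,\qquad k\ge1.
$$

For $k\ge0$ and $J=J_k$, we have $v^k_{J^c}=-y^*_{J^c}$ and $(Mv^k)_J=-w^*_J$. Thus

$$
v^k_J=M_{J,J}^{-1}(M_{J,J^c}y^*_{J^c}-w^*_J),\qquad \|v^k\|\le2\chi\alpha_k.
$$

By (4.3), $L\|N\|e_{k+1}\le\eta\chi\alpha_k$. Consequently $\alpha_{k+s}\le\eta^s\chi\alpha_k$ for all $s\ge1$.

Take $s=1+\lfloor\ln\chi/\ln(1/\eta)\rfloor$, so that $\eta^s\chi<1$. The sequence $\alpha_0,\alpha_s,\dots,\alpha_{ns}$ decreases strictly while it is positive, and it can take at most $n$ positive values. Hence $\alpha_{ns}=0$, and (4.3) gives $u^{ns+1}=u^*$. Finally, $(3+2L\|M\|)h\kappa<1$ means $\eta\chi<1$, that is, $s=1$. ∎

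We can now prove the main result.

**Theorem 4.2** *Suppose that Assumption 2.1 and $3h\kappa<1$ hold, and that (4.1) holds at every time step. At each step, start (1.3) from $J_0=J_{q^i}$ and stop at the first $k\ge1$ with $F(u^k)=0$. Then the exact solution $x^1,\dots,x^{N_h}$ of (1.2) is obtained in at most*

$$
N_h+2^{26n^2}(1+m\kappa T)(m+\nu)^n
$$

*iterations. If $f$ and $g$ are polynomials of degree at most $d$, then $\nu$ can be replaced by $d$. If they are piecewise analytic, the number of iterations is $N_h+O(1)$, with a constant independent of $h$ and $x^0$.*

**Proof:** Take $\mathcal H$ from Lemma 2.1. It has at most $n4^n\le8^n$ elements. If $P(q^i)=P(q^{i+1})$, then $J_{q^i}=J_{q^{i+1}}$. Hence $v^0=0$ in (4.3), and the first iterate is exact. Theorem 3.1 bounds the number of the remaining time steps, and by Theorem 4.1 each of them takes at most $2^n$ iterations. The last two assertions follow from Lemma 3.1. ∎

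**Remark 4.1** The semi-implicit scheme replaces $Ax^{i+1}$ in (1.2) by $A(\theta x^i+(1-\theta)x^{i+1})$, where $0<\theta<1$. It is the scheme (1.2) with $A$, $B$ and $f$ multiplied on the left by $(I+h\theta A)^{-1}$. This multiplication changes neither the Newton iterates nor $\nu$. So Theorems 4.1 and 4.2 apply to the transformed data, with $\kappa/(1-h\theta\kappa)$ in place of $\kappa$, when $(3+\theta)h\kappa<1$.

For inputs of finite smoothness, $\nu$ need not be bounded, and the index set may change at every step. The next theorem covers such inputs, including all Lipschitz inputs. It also allows for the propagation of errors from inexact solutions of earlier steps.

**Theorem 4.3** *Suppose that Assumption 2.1 and $3h\kappa<1$ hold. Let $r\ge1$ be an integer, let $f^{(r-1)}$ and $g^{(r-1)}$ have Lipschitz constants $\Lambda_f$ and $\Lambda_g$, and put $\Lambda=\Lambda_f+L\|B\|\Lambda_g$. Let $\varepsilon>0$. At each step, start (1.3) from $J_0=J_{q^i}$ and accept as $x^{i+1}$ the first $u^k$, $k\ge1$, with $\|F(u^k)\|\le h\varepsilon$. If (4.1) holds at every step of the computed sequence, then the total number of iterations is at most*

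$$
N_h+2^{27(n+1)^2}(m+r)^{n+1}\Big(1+m\kappa T+T(\Lambda/\varepsilon)^{1/r}\Big).
$$

**Proof:** If $L\|B\|=0$, every first iterate is exact. Otherwise define $\tau$ by

$$
1/\tau=18m\kappa+(16\Lambda/\varepsilon)^{1/r}.
$$

Split $\{0,\dots,N_h\}$ into at most $1+T/\tau$ intervals $\{a,\dots,b\}$ with $(b-a)h<\tau$. Consider one with $a<b$. Then $h\kappa\le\kappa\tau\le1/18$, and so $\eta\le2/17$.

Let $\tilde f,\tilde g$ be the Taylor polynomials of degree $r-1$ at $t_a$. On $[t_a,t_b]$ their errors are at most $\Lambda_f\tau^r$ and $\Lambda_g\tau^r$, and $\Lambda\tau^r\le\varepsilon/16$. Let $\tilde x^i,\tilde q^i$ be the exact solution of (1.2) with these inputs, with the extended map $y$, and with $\tilde x^a=x^a$. It exists because $h\kappa<1$.

Let $X=\max_{a\le i\le b}\|x^i-\tilde x^i\|$. Summing the differences of the two recursions gives

$$
X\le\tau(\kappa X+\Lambda\tau^r+\varepsilon).
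$$

Hence $\kappa X\le\varepsilon/16$, and

$$
2L\|B\|\,\|q^i-\tilde q^i\|\le2(\kappa X+\Lambda\tau^r)\le\varepsilon/4,\qquad a\le i\le b. \tag{4.4}
$$

Put $\sigma=\varepsilon/(4\|B\|)$. On $R^{n+1}$ consider the functionals

$$
(q,s)\mapsto\ell(q)+cs,\qquad \ell\in\mathcal H,\quad c\in\{-1,0,1\},
$$

where $\mathcal H$ is as in Lemma 2.1. They form a symmetric set $\hat{\mathcal H}$ with at most $8^{n+1}$ elements, and the map $(q,s)\mapsto(y(q),0)$ is $(\hat{\mathcal H},L)$-linear. Append a zero column to $B$, a zero row to $N$, and the constant $\sigma$ to $\tilde g$. Theorem 3.1 and Lemma 3.1, applied on $[t_a,t_b]$, show that the cell of $(\tilde q^i,\sigma)$ changes at most

$$
2\cdot2^{25(n+1)^2}(m+r)^{n+1} \tag{4.5}
$$

times.

We show that the first iterate is accepted at any step $i$, $a\le i<b$, at which this cell does not change. Let $J=J_{q^i}$ and

$$
R(q)=\|B\|\,\|y(q)-Y_Jq\|.
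$$

The function $R$ has Lipschitz constant $2L\|B\|$ and vanishes at $q^i$. By (4.4), $R(\tilde q^i)\le\varepsilon/4$.

By Lemma 2.1, each component of $y(q)-Y_Jq$ is given by the same functional $\ell\in\mathcal H$ at $\tilde q^i$ and $\tilde q^{i+1}$. The signs of $\ell+\sigma$ and $\ell-\sigma$ also agree at these two points. Hence $R(\tilde q^{i+1})\le\varepsilon/4$, and (4.4) gives $R(q^{i+1})\le\varepsilon/2$.

The definition of $u^1$ gives

$$
V_J(x^{i+1}-u^1)=F(x^{i+1})+hB\big(y(q^{i+1})-Y_Jq^{i+1}\big).
$$

Thus $\|x^{i+1}-u^1\|\le\frac32h\varepsilon/(1-h\kappa)$. Since $F(u^1)=hB\big(Y_Jq(u^1)-y(q(u^1))\big)$, we obtain

$$
\|F(u^1)\|\le hR(q(u^1))\le h\Big(\frac\varepsilon2+2\kappa\|x^{i+1}-u^1\|\Big)\le h\varepsilon\Big(\frac12+\frac32\eta\Big)<h\varepsilon.
$$

So $u^1$ is accepted.

A second iteration can therefore occur only at the steps counted in (4.5) and at the steps joining two intervals. Each such step takes at most $2^n$ iterations by Theorem 4.1. The result follows from

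$$
1+T/\tau\le18\big(1+m\kappa T+T(\Lambda/\varepsilon)^{1/r}\big),\qquad 3\cdot18\cdot2^n\le2^{2(n+1)^2}. \qquad ∎
$$

For example, if $f$ and $g$ are $C^\infty$ and $\varepsilon$ is any fixed positive power of $h$, Theorem 4.3 gives $N_h+O(N_h^\alpha)$ iterations for every $\alpha>0$.

## 5 Sharpness of the bounds

All systems in this section have $M=I$, which is both a P-matrix and a Z-matrix. Thus $\Omega=R^n$, $y(q)=(-q)_+$ and $L=1$.

**Theorem 5.1** *Let $n\ge1$ and $0<\beta<n$. For arbitrarily large $m$ there is a system (1.1) with $M=I$, $f=0$, $g=0$ and $m\kappa T\le1$ on which the method of Theorem 4.2 needs at least $N_h+m^\beta$ iterations for all sufficiently small $h$.*

**Proof:** We construct a cascade in which each complementarity constraint multiplies the frequency of a signal. Take $T=\pi$, and choose $\alpha>0$ with $\beta(1+n\alpha)<n$. Let $k$ be a large even integer, and put

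$$
D_j=\lceil k^{1+(n+1-j)\alpha}\rceil,\qquad j=1,\dots,n.
$$

Let $\mathcal V$ be the integration operator, $(\mathcal Vu)(t)=\int_0^tu$. We claim that there are functions

$$
z_1=p_1,\qquad z_j=p_j+\sum_{s=1}^{2D_j}c_{j,s}\mathcal V^s(z_{j-1})_+\quad(2\le j\le n), \tag{5.1}
$$

where $p_j$ is a polynomial of degree at most $2D_j$, such that

$$
\max_{[0,\pi]}|z_j(t)-\cos(k^jt)|\le2^{-D_j}. \tag{5.2}
$$

For $j=1$, take the Taylor polynomial of $\cos kt$ of degree $2D_1-1$. Its error is at most $(k\pi)^{2D_1}/(2D_1)!$, which is below $2^{-D_1}$ for large $k$.

Let $j\ge2$, $D=D_j$ and $\omega=k^{j-1}$. The Fourier series

$$
u(t):=(\cos\omega t)_+=\sum_{l\ge0}a_l\cos l\omega t
$$

satisfies

$$
\sum_{l\ge1}|a_l|=\frac12+\frac1\pi<1,\qquad |a_k|=\frac2{\pi(k^2-1)}\ge\frac1{2k^2}.
$$

Define

$$
\Pi(x)=x\prod_{1\le l\le D,\ l\ne k}(1-l^2x)=\sum_{s=1}^Db_sx^s,\qquad c=a_k\Pi(k^{-2}).
$$

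Then $\Pi(l^{-2})=0$ for $l\le D$ with $l\ne k$, and $|\Pi(l^{-2})|\le1$ for $l>D$. At $x=k^{-2}$, the factors with $l\le2k$ have modulus at least $k^{-2}$, and those with $l>2k$ have modulus at least $3$. Since $D\ge k^{1+\alpha}$, for large $k$ we have

$$
|c|\ge\tfrac12k^{-4k-2}3^{D-2k}\ge2^{D+1}.
$$

Let $\mathcal T=c^{-1}\sum_{s=1}^Db_s(-\omega^2)^s\mathcal V^{2s}$. Differentiating $2s$ times shows that $(-\omega^2)^s\mathcal V^{2s}u$ differs from $\sum_{l\ge1}a_ll^{-2s}\cos l\omega t$ by a polynomial of degree at most $2s$. Hence, for some polynomial $p_j$ of degree at most $2D$,

$$
p_j+\mathcal Tu=\cos k\omega t+c^{-1}\sum_{l>D}a_l\Pi(l^{-2})\cos l\omega t.
$$

The last term has modulus at most $2^{-D-1}$.

Set $z_j=p_j+\mathcal T(z_{j-1})_+$. The norm of $\mathcal T$ on $C[0,\pi]$ is at most

$$
e^\pi\big((1+D^2)\omega^2\big)^D=\exp(O(D\ln k)).
$$

Also $|(z_{j-1})_+-u|\le2^{-D_{j-1}}$ and $D_{j-1}/D\sim k^\alpha$. So, for large $k$, replacing $u$ by $(z_{j-1})_+$ adds an error of at most $2^{-D-1}$. This proves (5.2).

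To realize (5.1) as a DLCS, introduce states $\xi_{j,s}$, $1\le s\le2D_j+1$, and one further state $\zeta$. Let

$$
\dot\xi_{j,s}=\xi_{j,s+1}+c_{j,s}y_{j-1}\quad(s\le2D_j),\qquad \dot\xi_{j,2D_j+1}=0,\qquad q_j=-\xi_{j,1},\qquad \dot\zeta=y_n,
$$

where the term with $y_0$ is omitted. With $\xi_{j,s}(0)=p_j^{(s-1)}(0)$ and $\zeta(0)=0$, the solution has $\xi_{j,1}=z_j$ and $y_j=(z_j)_+$. The state dimension $m$ is of order $k^{1+n\alpha}$.

List the variables in the order

$$
\xi_{1,2D_1+1},\dots,\xi_{1,1},\ y_1,\ \xi_{2,2D_2+1},\dots,\xi_{n,1},\ y_n,\ \zeta.
$$

Each is driven only by earlier ones. Multiply the $l$th variable by $\sigma^l$, where $\sigma>0$, and multiply $q_j$ by the same factor as $y_j$. This preserves $M=I$ and all signs. It multiplies every nonzero entry of $A$, $B$ and $N$ by a positive power of $\sigma$. For small $\sigma$ we can therefore choose $\kappa$ with $m\kappa T\le1$.

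By (5.2), $z_n$ has sign $(-1)^l$ at $t=l\pi/k^n$ for $0\le l\le k^n$. The scheme (1.2) converges uniformly, since the right-hand side of the differential equation is globally Lipschitz. Thus, for small $h$, at least $k^n/2$ steps satisfy $y_n(q^i)=0<y_n(q^{i+1})$. At such a step $n\notin J_0$, so the first iterate leaves $\zeta$ unchanged, whereas the exact step increases it. A second iteration is needed. Finally, $k^n/2\ge m^\beta$ for large $k$. ∎

**Example 5.1 (The role of the inputs).** Let $m=n=1$, $A=N=0$, $B=M=1$, $f=0$, $T=1$ and $\kappa=1/4$. If $g^i$ and $g^{i+1}$ have opposite signs, or if $g^i=0>g^{i+1}$, then the first iterate from (1.4) has residual $h|g^{i+1}|>0$.

First take $g(t)=e^{-1/t}\sin(1/t)$, with $g(0)=0$. The number of such steps tends to infinity as $h\to0$. So the conclusion $N_h+O(1)$ of Theorem 4.2 fails for $C^\infty$ inputs.

Next, for small $\varepsilon$, take

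$$
N_h=\lfloor\pi^{-1}(2\varepsilon)^{-1/r}\rfloor,\qquad g(t)=2\varepsilon\cos(\pi t/h).
$$

We can take $\Lambda=1$ in Theorem 4.3, and every first iterate has residual $2h\varepsilon$. The excess is $N_h$, which is of order $\varepsilon^{-1/r}$. Hence the exponent $1/r$ cannot be lowered in a bound that is uniform in $h$ and in the inputs with $\Lambda\le1$.

**Example 5.2 (The role of the start).** Let $m=n=1$, $A=0$, $B=N=M=1$, $f(t)=2t$, $g(t)=-t^2$, $x^0=0$ and $h<1/3$. The solution of (1.2) is

$$
x^i=h^2i(i+1),\qquad q^i=h^2i,\qquad y(q^i)=0.
$$

The inherited start is always $J_0=\emptyset$, and $N_h$ iterations suffice. On the other hand, $Nx^i+g^{i+1}=-h^2(i+1)<0$, so the start of [2] is always $J_0=\{1\}$. Then $v^0=-q^{i+1}\ne0$ in (4.3), and the method takes $2N_h$ iterations.

## Final Remark

Under the step size condition of Chen and Xiang, Assumption 2.1 and the domain condition (4.1), the generalized Newton method solves each time step exactly. With the inherited start and piecewise analytic inputs, it does so in one iteration at all but a bounded number of steps. Since $V_J$ is reused while the index set stays the same, the number of matrix factorizations needed in (1.3) is also bounded independently of $h$.

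We have not relaxed the condition $3h\kappa<1$, and the factor $2^{26n^2}$ is far too large to serve as a practical estimate. Theorem 5.1 determines the exponent of $m$ in Theorem 4.2, but the best dependence of the constant on $n$ remains open.
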